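# ON CO-COERCIVE APPROXIMATION OF UNIFORMLY CONTINUOUS MONOTONE OPERATORS: THE ORDER OF THE WORST-CASE ERROR IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly continuous operator $A$ on a real Hilbert space satisfies $\|Ax-Ay\|\le L\|x-y\|+\varepsilon(L)$ for all $L>0$, with a nonincreasing profile $\varepsilon$. We prove that if $A$ is monotone and defined on the whole space, then some $1/K$-co-coercive operator lies within uniform distance $CK^{-1}\big(\int_0^K\varepsilon(L)^2L\,dL\big)^{1/2}$ of $A$, whenever the integral is finite. In infinite dimension, this is the worst-case error for every profile, up to absolute constants. If the profile is everywhere positive, the order of this error stays the same when all monotone $K$-Lipschitz approximants are allowed. Consequently, in infinite dimension and for $0<\nu<1$, all globally $\nu$-Hölder monotone operators are uniform limits of Lipschitz monotone operators if and only if $\nu<1/2$.

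**Keywords.** Almost Lipschitz continuity; Co-coercive operators; Reversible Markov chains; Split monotone inclusion problems; Uniform approximation.

**2020 Mathematics Subject Classification.** 47H05, 41A65, 46T20.

## 1. Introduction

Let $H=H_0,H_1,\dots,H_N$ be real Hilbert spaces, and let $T_i:H\to H_i$ be bounded linear operators with $T_0=I$. The *Split Monotone Variational Inclusion Problem with Multiple Output Sets* (SMVIPMOS) reads:

$$\text{Find } x^*\in H \text{ such that } 0\in f_i(T_ix^*)+F_i(T_ix^*),\quad i=0,\dots,N, \tag{1.1}$$

where $F_i$ is maximal monotone and $f_i:H_i\to H_i$ is monotone.

Methods for (1.1) differ in what they require of the $f_i$. Moudafi [1], who introduced the case $N=1$, and Uzor *et al.* [2] assume co-coercivity. Izuchukwu *et al.* [3] allow Lipschitz operators when $N=1$. Ogunleye *et al.* [4] consider uniformly continuous operators. They rely on Vanderbei's observation ([5], [4, Lemma 2.1]) that such an operator is *almost Lipschitz*:

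$$\|Ax-Ay\|\le L\|x-y\|+\varepsilon(L)\quad\text{for all }x,y\in H,\ L>0, \tag{1.2}$$

where $\varepsilon(L)\in[0,\infty]$ decreases to zero as $L\to\infty$.

This raises the question of how far apart the three classes are. *For which functions $\varepsilon$ is every monotone operator satisfying (1.2) uniformly close to a Lipschitz monotone operator, or even to a co-coercive one, and how close?*

If the approximant need not be monotone, the answer is classical. Kirszbraun extension from a net gives a $K$-Lipschitz map within distance $4\varepsilon(K/2)$ of $A$; see [6, Chapter 2] for this method. Monotonicity cannot simply be added to that argument, since monotone Lipschitz data need not have an extension with the same constant [7]. Mollification preserves monotonicity, but its estimates depend on the dimension. The regularization of Lasry and Lions [8] is dimension-free, but it applies to scalar functions.

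The standard monotone approximant is the Yosida regularization $(A^{-1}+K^{-1}I)^{-1}$, which is $1/K$-co-coercive [9]. If $A$ has modulus of continuity $\omega$, its error at $x$ is at most $\omega(\|Ax\|/K)$. Other monotone approximations include the bounded approximants of Fitzpatrick and Phelps [10] and the approximations in the sense of graph convergence of Furuya *et al.* [11].

**Remark 1.1.** The Yosida estimate gives no uniform convergence when $A$ is unbounded. We know of no published criterion or optimal rate for uniform monotone approximation under (1.2).

We show that the answer is governed by the quantity

$$R_\varepsilon(K)=\frac1K\Big(\int_0^K\varepsilon(L)^2L\,dL\Big)^{1/2}. \tag{1.3}$$

Every monotone $A:H\to H$ satisfying (1.2) is within $CR_\varepsilon(K)$ of a $1/K$-co-coercive operator. In infinite dimension, this worst-case bound is sharp up to an absolute constant for every $\varepsilon$, including the case $R_\varepsilon(K)=\infty$. If $\varepsilon$ never vanishes, it is also sharp for monotone $K$-Lipschitz approximants.

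Several known ideas enter the proofs. The duality between Lipschitz-type constraints and reversible Markov chains goes back to Ball [12]. We combine it with the transportation formula for monotone operators [13] and with Littlewood–Paley square functions [14]. The lower bound uses mod 2 homology covers of graphs, as in [15], the heavy-child decomposition of a tree [16], Schoenberg's Gaussian embedding [17], and an augmented Lagrangian [18].

Section 2 collects the tools, and Section 3 constructs the extremal operators. Section 4 proves both bounds. Sections 5 and 6 contain applications and examples, and Section 7 concludes.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, single-valued operators are defined on the whole space, and $\|A-B\|_\infty=\sup_x\|Ax-Bx\|$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 2.1.** An operator $B$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y$. It is *$1/K$-co-coercive* if $\|Bx-By\|^2\le K\langle Bx-By,x-y\rangle$ for all $x,y$.

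**Definition 2.2.** A *profile* is a nonincreasing function $\varepsilon:(0,\infty)\to[0,\infty]$ that tends to zero at infinity. It is *positive* if it never vanishes. We write $\mathcal M(\varepsilon)$ for the set of monotone $A:H\to H$ satisfying (1.2).

**Remark 2.1.** We use the following facts.

(1) A $1/K$-co-coercive operator is monotone and $K$-Lipschitz.

(2) By [5], a monotone operator is uniformly continuous if and only if it belongs to some $\mathcal M(\varepsilon)$.

(3) If $\omega$ is a concave modulus of continuity, then $\varepsilon(L)=\sup_{r\ge0}(\omega(r)-Lr)$ is a profile and $\omega(r)=\inf_{L>0}(Lr+\varepsilon(L))$. So $\mathcal M(\varepsilon)$ consists exactly of the monotone operators with modulus $\omega$.

Let $U$ be a finite set with probability weights $m_u>0$. We equip $H^U$ with the inner product $\langle f,f'\rangle_m=\sum_u m_u\langle f_u,f'_u\rangle$. A stochastic matrix $M$ is *reversible* if $m_uM_{uv}=m_vM_{vu}$. It is then self-adjoint on $H^U$, and

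$$\langle(I-M)f,f'\rangle_m=\tfrac12\sum_{u,v}m_uM_{uv}\langle f_u-f_v,f'_u-f'_v\rangle. \tag{2.1}$$

**Lemma 2.1.** [19] *Let $\phi_1,\dots,\phi_k$ be real convex functions on a vector space. If they are nowhere simultaneously negative, then some convex combination of them is everywhere nonnegative.*

**Lemma 2.2.** *For each $k\ge3$, there are finite simple $k$-regular graphs of arbitrarily large girth that have a perfect matching.*

*Proof.* Regular graphs of any degree $k\ge3$ and arbitrarily large girth exist by [20]. Passing to the bipartite double cover does not decrease the girth, and König's theorem gives the matching. □

**Lemma 2.3.** *Let $\gamma$ be the standard Gaussian measure on a Euclidean space, and regard $L^2(\gamma;\mathbb C)$ as a real Hilbert space. Put $\Psi(y)=e^{i\langle y,\cdot\rangle}$ and $\Psi'(y)w=i\langle w,\cdot\rangle\Psi(y)$. Then $\Psi$ is $1$-Lipschitz, each $\Psi'(y)$ is a linear isometry, and*

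$$\langle\Psi(y),\Psi(y')\rangle=e^{-\|y-y'\|^2/2},\qquad \|\Psi(y+w)-\Psi(y)-\Psi'(y)w\|\le\|w\|^2.$$

*Proof.* Use the Gaussian characteristic function, the second and fourth Gaussian moments, and $|e^{i\theta}-1-i\theta|\le\theta^2/2$. □

**Lemma 2.4.** *Let $A_0$ be a monotone Lipschitz operator on a Euclidean space, with $\|A_0z\|\le M_0$ for $\|z\|\le9$. There is a monotone $A_1$, equal to $A_0$ for $\|z\|\le3$, such that*

$$\|A_1z-A_1z'\|\le\min\big\{14M_0,\ \|A_0z-A_0z'\|+2M_0\|z-z'\|\big\}.$$

*Proof.* Let $\chi(z)=\min\{1,(3-\|z\|/3)_+\}$ and $\Theta=P_9-P_3$, where $P_r$ is the projection onto the ball of radius $r$ about the origin. Put $A_1=\chi A_0+M_0\Theta$.

Almost everywhere, $D\Theta$ is symmetric with eigenvalues in $[0,1]$. These are at least $1/2$ on the annulus $6<\|z\|<9$. On this annulus $\|A_0\otimes\nabla\chi\|\le M_0/3$, and elsewhere $\nabla\chi=0$ almost everywhere. So the Lipschitz map $A_1$ satisfies $\langle DA_1(z)w,w\rangle\ge0$ almost everywhere, and it is monotone.

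The estimate follows because $\|A_1\|_\infty\le7M_0$, $\chi$ is $1/3$-Lipschitz and supported in the ball of radius $9$, and $\Theta$ is $1$-Lipschitz. □

## 3. Proposed Construction

This section defines the finite-dimensional operators behind the lower bound.

**Assumption 3.1.**

(a) $0<\kappa\le1$, and $n\ge\max\{2,1/\kappa\}$ is an integer.

(b) A finite $(n+1)$-regular graph of girth greater than $4n+3$ is given. Its edge set is $E=E_0\cup E_1$, where $E_0$ is a perfect matching and $E_1=E\setminus E_0$.

---

**Construction 1**

**1:** Fix a vertex $v_0$. A *state* is the set $u\subset E$ of edges used an odd number of times by some walk from $v_0$. It determines the endpoint $v(u)$ of the walk. Let $U$ be the set of states. Extending the walk by its matching edge gives a state $\bar u$. Extending it by one of the other edges gives states $u_1,\dots,u_n$.

**2:** Let $y_u,x_u\in\mathbb R^E$ be the indicator vectors of $u\cap E_0$ and $u\cap E_1$. Put

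$$g_u=\tfrac23y_u+\tfrac13y_{\bar u},\qquad d(u,u')=\|x_u-x_{u'}\|^2.$$

**3:** Put

$$G_u=\Psi(g_u/\sqrt n),\quad X_u=\Psi(x_u/\sqrt n),\quad Y_u=\Psi(\sqrt2\,x_u/\sqrt n),$$

$$t_u=(X_u,Y_u),\qquad q_u=(2X_u,-Y_u).$$

**4:** Put

$$Z_{u,u'}=(G_u,X_u)+\tfrac1{\sqrt n}\Big(\Psi'(g_u/\sqrt n)(g_{u'}-g_u),\ \Psi'(x_u/\sqrt n)(x_{u'}-x_u)\Big).$$

Let $V$ be a finite-dimensional real subspace containing all $G_u,X_u,Y_u$ and both components of all $Z_{u,u'}$. Let $D_u\subset V^2$ be the closed $1/n$-neighborhood of $\operatorname{conv}\{Z_{u,u'}:d(u,u')\le n\}$.

**5:** For $p\in V$ and $t=(t^1,t^2)\in V^2$, define the convex function

$$F(p,t)=\max_{u\in U}\Big\{\tfrac1{36}\operatorname{dist}^2\big((p,t^1),D_u\big)+\langle q_u,t\rangle\Big\}.$$

**6:** Given $z=(s,a,b)\in V\times V^2\times V^2$, let $(p,t)$ be the unique minimizer of

$$F(p,t)+\tfrac\kappa2\|p\|^2-\langle s,p\rangle+\tfrac12\|t-a-b\|^2.$$

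Put $q=a+b-t$ and $A_0z=(p,q,b-q)$.

---

Let $\mathsf E$ denote the uniform average over $U$. For vector-valued functions on $U$, define

$$(\mathcal Lf)_u=n(f_u-f_{\bar u})+\sum_{i=1}^n(f_u-f_{u_i}),\qquad \mathcal E(f,f')=\mathsf E\langle(\mathcal Lf)_u,f'_u\rangle.$$

Every move between states can be reversed by a move of the same type. Hence

$$\mathcal E(f,f')=\tfrac12\mathsf E\Big[n\langle f_u-f_{\bar u},f'_u-f'_{\bar u}\rangle+\sum_{i=1}^n\langle f_u-f_{u_i},f'_u-f'_{u_i}\rangle\Big]. \tag{3.1}$$

**Remark 3.1.** The move $u\to\bar u$ changes $G_u$ but not $(t_u,q_u)$. This forces $A_0$ to make small steep jumps. The large girth prevents these jumps from adding up, so $A_0$ is almost Lipschitz. A Lipschitz approximant must flatten them, and Lemma 4.7 shows that it cannot do so cheaply while remaining monotone.

## 4. Approximation Results

Lemmas 4.1–4.3 give the upper bound, and Lemmas 4.4–4.8 prepare the lower bound.

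**Lemma 4.1.** *Let $A\in\mathcal M(\varepsilon)$, and let $\pi_v$ be probability weights on finitely many points $x_v\in H$. Put $\bar x=\sum\pi_vx_v$, $\bar a=\sum\pi_vAx_v$ and $\Gamma=\sum\pi_v\langle Ax_v,x_v\rangle-\langle\bar a,\bar x\rangle$. Then*

$$\|A\bar x-\bar a\|^2\le2\varepsilon(L)^2+8L\Gamma\quad\text{for all }L>0.$$

*Proof.* For each $y\in H$,

$$0\le\sum\pi_v\langle Ay-Ax_v,y-x_v\rangle=\langle Ay-\bar a,y-\bar x\rangle+\Gamma.$$

Take $w=A\bar x-\bar a$ and $y=\bar x-w/(4L)$. By (1.2),

$$4L\Gamma\ge\langle Ay-\bar a,w\rangle\ge\tfrac34\|w\|^2-\varepsilon(L)\|w\|\ge\tfrac12\|w\|^2-\varepsilon(L)^2.\qquad\square$$

**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $A\in\mathcal M(\varepsilon)$ with $R_\varepsilon(1)<\infty$. Let $\Pi$ be a reversible stochastic matrix with nonnegative spectrum on a finite set $U$, and put $Q=I-\Pi$. If $x\in H^U$ and $a_u=Ax_u$, then $\langle Qa,x\rangle_m\ge0$ and*

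$$\langle Qa,a\rangle_m\le C_1\big(\langle Qa,x\rangle_m+\|Qx\|_m^2+R_\varepsilon(1)^2\big).$$

*Proof.* The first claim follows from (2.1) and monotonicity.

Let $A$ act coordinatewise on $H^U$. Applying Lemma 4.1 to the rows of a reversible stochastic matrix $M$ and averaging gives

$$\|A(Mx)-Ma\|_m^2\le2\varepsilon(L)^2+8L\langle(I-M^2)a,x\rangle_m. \tag{4.1}$$

For $\tau\ge1$, the matrices $P=e^{-\tau Q}=e^{-\tau}e^{\tau\Pi}$ and $M=\frac12(I+P^2)$ are reversible and stochastic. Since $M-P=\frac12(I-P)^2$, inequality (1.2) yields

$$\tfrac12\|(I-P)^2a\|_m\le\|A(Mx)-Ma\|_m+\|A(Px)-Pa\|_m+\tfrac L2\|(I-P)^2x\|_m+\varepsilon(L).$$

Square this, use (4.1) for $M$ and $P$, and choose $L=\tau^{-1/2}$. We obtain

$$\|(I-P)^2a\|_m^2\le80\,\varepsilon(\tau^{-1/2})^2+\frac4\tau\|(I-P)^2x\|_m^2+\frac{128}{\sqrt\tau}\langle\psi(\tau Q)a,x\rangle_m, \tag{4.2}$$

where $\psi(s)=2-\frac14(1+e^{-2s})^2-e^{-2s}$. Note that $|\psi(s)-4s|\le C\min\{s,s^2\}$ for $s\ge0$.

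The spectrum of $Q$ lies in $[0,1]$. For $\lambda\in[0,1]$, the substitution $s=\tau\lambda$ gives

$$\int_1^\infty(1-e^{-\tau\lambda})^4\frac{d\tau}{\tau^2}\ge c\lambda,\qquad \int_1^\infty(1-e^{-\tau\lambda})^4\frac{d\tau}{\tau^3}\le C\lambda^2,$$

$$\Big|\int_1^\infty\psi(\tau\lambda)\frac{d\tau}{\tau^{5/2}}-8\lambda\Big|\le C\lambda^{3/2}.$$

Moreover, $\int_1^\infty\varepsilon(\tau^{-1/2})^2\tau^{-2}d\tau=2R_\varepsilon(1)^2$.

Integrate (4.2) against $\tau^{-2}d\tau$ over $[1,\infty)$. The spectral theorem and the Cauchy–Schwarz inequality give

$$\|Q^{1/2}a\|_m^2\le C\Big(R_\varepsilon(1)^2+\|Qx\|_m^2+\langle Qa,x\rangle_m+\|Q^{1/2}a\|_m\|Qx\|_m\Big).$$

Applying Young's inequality to the last product completes the proof. □

**Lemma 4.3.** *Put $K_0=2C_1$. If $A\in\mathcal M(\varepsilon)$ and $R_\varepsilon(1)<\infty$, then there is a $1/K_0$-co-coercive $B$ with $\|A-B\|_\infty^2\le C_1R_\varepsilon(1)^2$.*

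*Proof.* Write $r^2=C_1R_\varepsilon(1)^2$. Fix $\eta\in(0,1]$ and a finite family $(x_u)_{u\in U}$ in $H$, and put $a_u=Ax_u$. On $H^U$, consider the convex functions

$$\phi_u(b)=\|b_u-a_u\|^2-r^2,\qquad \phi_{uv}(b)=\|b_u-b_v\|^2-K_0\langle b_u-b_v,x_u-x_v\rangle.$$

We claim that they are all less than $\eta$ at some point.

Otherwise, Lemma 2.1 gives nonnegative multipliers $m_u$ and $w_{uv}=w_{vu}$ such that $\sum_um_u\phi_u+\sum_{\{u,v\}}w_{uv}\phi_{uv}$ has a positive infimum. Since $\phi_u\ge-r^2$, this persists when all $m_u$ are slightly increased. After rescaling, we may therefore assume that $m_u>0$ and $\sum m_u=1$. With $(Q_0b)_u=m_u^{-1}\sum_vw_{uv}(b_u-b_v)$, we get

$$\inf_b\big\{\|b-a\|_m^2+\langle Q_0b,b-K_0x\rangle_m\big\}>r^2. \tag{4.3}$$

The matrix $\Pi=(I+Q_0)^{-1}=\int_0^\infty e^{-\tau}e^{-\tau Q_0}d\tau$ is reversible and stochastic, with spectrum in $(0,1]$. Put $Q=I-\Pi=Q_0\Pi$. The infimum in (4.3) is attained at $b=\Pi(a+\frac{K_0}2Q_0x)$ and equals

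$$\langle Qa,a\rangle_m-K_0\langle Qa,x\rangle_m-\tfrac{K_0^2}4\langle Q_0^2\Pi x,x\rangle_m.$$

Since $Q_0^2\Pi\succeq Q^2$, Lemma 4.2 bounds this by $r^2$. The contradiction proves the claim.

Now give each ball $\{b\in H:\|b-Ax\|^2\le r^2+1\}$ its weak topology. The product of these balls over $x\in H$ is compact. For each finite family and each $\eta$, the inequalities $\phi_u\le\eta$ and $\phi_{uv}\le\eta$ define a closed subset of the product. By the claim, these subsets have the finite intersection property. Any common point is the required operator $B$. □

In Lemmas 4.4–4.7, Assumption 3.1 holds and the notation is that of Construction 1. The symbol $\Delta$ denotes the difference of a quantity at the two points under consideration.

**Lemma 4.4.** *For all states $u,u'$, the following hold.*

*(a) $\|g_u-g_{u'}\|^2\le d(u,u')+1$.*

*(b) $\|g_u-g_{\bar u}\|^2=\frac19$, $\|g_u-g_{u_i}\|^2=\frac29$, $\|(\mathcal Lg)_u\|=\frac13\sqrt n$, and $\|(\mathcal Lx)_u\|=\sqrt n$.*

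*(c) Any two points of $\operatorname{conv}\{(g_{u'},x_{u'}):d(u,u')\le n\}$ satisfy $\|\Delta g\|\le\|\Delta x\|+2$.*

*Proof.* (a) The vertices of odd degree in $u\triangle u'$ are those of $\{v(u)\}\triangle\{v(u')\}$. Suppose $u\triangle u'$ contains $k$ matching edges. At least $2k-2$ of their $2k$ endpoints have even degree, so each of these meets one of the $d(u,u')$ remaining edges. Thus $\|y_u-y_{u'}\|^2=k\le d(u,u')+1$. Replacing $u$ by $\bar u$, or $u'$ by $\bar u'$, does not change $d$. So (a) follows by convexity.

(b) Up to sign, $e_u=y_{\bar u}-y_u$ is the basis vector of the matching edge at $v(u)$. The graph has no triangles, so $e_u,e_{u_1},\dots,e_{u_n}$ are orthonormal. We have $g_{\bar u}-g_u=e_u/3$ and $g_{u_i}-g_u=(e_{u_i}-e_u)/3$. Hence $(\mathcal Lg)_u=-\frac13\sum_ie_{u_i}$. Finally, $x_{\bar u}=x_u$, and the vectors $x_u-x_{u_i}$ are orthonormal.

(c) The point $(g_{u'},x_{u'})$ lies between $(y_{u'},x_{u'})$ and $(y_{\bar u'},x_{\bar u'})$. So it suffices to prove the statement with $y$ in place of $g$.

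If $d(u,u')\le n$, then $u\triangle u'$ has at most $2n+1$ edges. It is therefore a forest, and by its degrees it is a path, possibly empty, from $v(u)$ to $v(u')$. By the girth assumption, all such paths lie in one tree rooted at $v(u)$.

Up to signs of coordinates, the difference of two points of the convex hull is thus a function $\varphi$ on the edges of this tree. Its value on the edge joining a vertex $w$ to its parent is

$$\varphi(w)=\sum_{w'\succeq w}\xi(w'),\qquad\text{where }\sum_{w'}|\xi(w')|\le2.$$

Here $w'\succeq w$ means that $w'$ is $w$ or a descendant of $w$.

Put $W(w)=\sum_{w'\succeq w}|\xi(w')|$. Let $w^+$ be a child of $w$ with the largest $W$, and set $W(w^+)=\varphi(w^+)=0$ if $w$ is a leaf. Then

$$|\varphi(w)|\le|\varphi(w^+)|+W(w)-W(w^+),$$

$$\big(W(w)-W(w^+)\big)^2\le W(w)^2-W(w)W(w^+)\le W(w)^2-\sum_{w'\text{ child of }w}W(w')^2.$$

The last expressions sum to $W(v(u))^2\le4$.

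If the edge above $w$ lies in $E_0$, then the edge above $w^+$ lies in $E_1$. The map $w\mapsto w^+$ is injective on non-leaves. Minkowski's inequality now gives $\|\varphi|_{E_0}\|\le\|\varphi|_{E_1}\|+2$. □

**Lemma 4.5.** *We have $(0,q_u)\in\partial F(G_u,t_u)$ for all $u\in U$. Moreover, let $w\in\partial F(p,t)$ and $w'\in\partial F(p',t')$, and put $S=\langle w-w',(p,t)-(p',t')\rangle$. Then*

$$\|\Delta p\|\le\|\Delta t\|+9\sqrt S+5/\sqrt n. \tag{4.4}$$

*Proof.* Put $\theta=d(u,u')/(2n)$ and $\sigma=1-e^{-\theta}$. By Lemma 2.3,

$$\langle q_u,t_{u'}\rangle=2e^{-\theta}-e^{-2\theta}=1-\sigma^2. \tag{4.5}$$

We check that $\operatorname{dist}((G_{u'},X_{u'}),D_u)\le6\sigma$. If $d(u,u')\le n$, then Lemmas 2.3 and 4.4(a) give

$$\|(G_{u'},X_{u'})-Z_{u,u'}\|\le(2d(u,u')+1)/n.$$

So the distance is at most $4\theta$, while $\sigma\ge\frac34\theta$. If $d(u,u')>n$, the distance is at most $\|(G_{u'},X_{u'})-(G_u,X_u)\|\le2$, while $\sigma\ge\frac38$.

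It follows that $F(G_{u'},t_{u'})\le1=\langle q_{u'},t_{u'}\rangle$. Since $F(p,t)\ge\langle q_{u'},t\rangle$ everywhere, the first claim holds.

For (4.4), choose an index $u$ attaining the maximum in $F$ at the midpoint $\mu$ of $(p,t)$ and $(p',t')$. Let $r$ and $r'$ be the differences between $(p,t^1)$, $(p',t'^1)$ and their respective projections onto $D_u$. The subgradient inequalities and the convexity of $D_u$ give

$$\tfrac12S\ge F(p,t)+F(p',t')-2F(\mu)\ge\tfrac1{36}\big(\|r\|^2+\|r'\|^2-\tfrac12\|r+r'\|^2\big)=\tfrac1{72}\|r-r'\|^2.$$

Thus $(\Delta p,\Delta t^1)$ lies within $6\sqrt S+2/n$ of a difference of two points of $\operatorname{conv}\{Z_{u,u'}:d(u,u')\le n\}$. The maps $\Psi'$ are isometries, so Lemma 4.4(c) gives

$$\|\Delta p\|\le\|\Delta t^1\|+2/\sqrt n+\sqrt2\,(6\sqrt S+2/n).$$

This implies (4.4). □

**Lemma 4.6.** *The operator $A_0$ is monotone. With $\rho=\|z-z'\|$, it satisfies*

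$$\|A_0z-A_0z'\|\le\min\{148\rho+10/\sqrt n,\ 11\rho/\kappa\}.$$

*At $z_u=(\kappa G_u,t_u,q_u)$, we have $A_0z_u=(G_u,q_u,0)$. Both vectors have norm less than $3$.*

*Proof.* The minimizer in Step 6 is characterized by $(s-\kappa p,q)\in\partial F(p,t)$. At $z_u$ it is $(G_u,t_u)$, by Lemma 4.5. Since $G_u,X_u,Y_u$ are unit vectors, the last two claims follow.

For two arbitrary points, put $S=\langle\Delta s-\kappa\Delta p,\Delta p\rangle+\langle\Delta q,\Delta t\rangle\ge0$. Using $t=a+(b-q)$, we find

$$\langle\Delta A_0,\Delta z\rangle=S+\kappa\|\Delta p\|^2+\|\Delta(b-q)\|^2\ge0.$$

Write $J=\|\Delta A_0\|$. Each of the three terms is at most $J\rho$. Hence $\|\Delta q\|$ and $\|\Delta t\|$ are at most $\rho+\sqrt{J\rho}$. Together with (4.4), this gives

$$J\le\|\Delta p\|+\rho+2\sqrt{J\rho},\qquad \|\Delta p\|\le\min\big\{\rho+10\sqrt{J\rho}+5/\sqrt n,\ \sqrt{J\rho/\kappa}\big\}.$$

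Young's inequality yields both bounds on $J$. □

**Lemma 4.7.** *If $B$ is monotone and $K$-Lipschitz on $V\times V^2\times V^2$, with $1\le K\le1/(648\kappa)$, then*

$$\mathsf E\|A_0z_u-Bz_u\|\ge c/K.$$

*Proof.* Put $h_u=(t_u,q_u)$ and $\eta_u=\|A_0z_u-Bz_u\|$. Let $B'$ be the first component of $B$. The map

$$r\mapsto\frac1{2K}\big(G_u-B'(\kappa G_u+r,h_u)\big)$$

is a $\frac12$-contraction of $V$. Its fixed point $r_u$ satisfies $\|r_u\|\le\eta_u/K$. For $\zeta_u=(\kappa G_u+r_u,h_u)$, we therefore have

$$B\zeta_u=\big(G_u-2Kr_u,\ (q_u,0)+k_u\big),\qquad\|k_u\|\le2\eta_u.$$

By monotonicity and (3.1), $\mathcal E(\zeta,B\zeta)\ge0$. Expanding this inequality gives

$$2K\mathcal E(r,r)\le\kappa\,\mathcal E(G,G)+\mathcal E(t,q)+(1-2K\kappa)\mathcal E(G,r)+\mathcal E(h,k). \tag{4.6}$$

We first estimate the right side. Lemma 4.4(b) gives $\mathcal E(G,G)\le1/6$, and (4.5) gives

$$\mathcal E(t,q)=n(1-e^{-1/(2n)})^2\le\frac1{4n}\le\frac\kappa4.$$

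For $f:U\to\mathbb R^E$, Lemma 2.3 implies

$$\|(\mathcal L(\Psi\circ f))_u\|\le\|(\mathcal Lf)_u\|+n\|f_u-f_{\bar u}\|^2+\sum_i\|f_u-f_{u_i}\|^2.$$

By Lemma 4.4(b), the pointwise norms of $\mathcal LG$, $\mathcal LX$ and $\mathcal LY$ are at most $1$, $2$ and $4$. So that of $\mathcal Lh$ is at most $8$. Hence the right side of (4.6) is at most $\kappa/2+17\,\mathsf E\eta_u$.

For the left side, compare $u$ with $\bar u$. Since $h_u=h_{\bar u}$, the Lipschitz property of $B$ gives

$$\|\Delta G-2K\Delta r\|\le K\kappa\|\Delta G\|+K\|\Delta r\|.$$

Thus $\|\Delta r\|\ge\|\Delta G\|/(6K)$. Also $\|\Delta G\|^2=2(1-e^{-1/(18n)})\ge1/(18n)$. By (3.1), it follows that $2K\mathcal E(r,r)\ge1/(648K)$.

As $\kappa\le1/(648K)$, we conclude that $17\,\mathsf E\eta_u\ge1/(1296K)$. □

**Lemma 4.8.** *There are absolute constants $c_1,C_2>0$ for which the following hold, with $\rho=\|z-z'\|$.*

*(a) For all $M\ge1$ and $\delta>0$, there are a monotone operator $A$ on a Euclidean space and a finitely valued random vector $\zeta$ such that*

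$$\|Az-Az'\|\le\min\{1,\ \rho+\delta,\ C_2M\rho\},$$

*and $\mathsf E\|A\zeta-B\zeta\|\ge c_1/K$ for every monotone $K$-Lipschitz $B$ with $1\le K\le M$.*

*(b) There are a monotone operator $A$ on $\mathbb R^2$ and a finitely valued random vector $\zeta$ such that $\|Az-Az'\|\le\min\{1,\rho\}$, and $\mathsf E\|A\zeta-B\zeta\|\ge c_1/K$ for every $1/K$-co-coercive $B$ with $K\ge1$.*

*Proof.* (a) Put $\beta=28000$ and $\kappa=1/(648\beta M)$, and take $n\ge\max\{1/\kappa,\delta^{-2}\}$. Lemma 2.2 provides a graph for Construction 1. By Lemma 4.6, $\|A_0z\|\le2000$ for $\|z\|\le9$. Lemma 2.4 then gives a monotone $A_1$ that agrees with $A_0$ at every $z_u$ and satisfies

$$\|\Delta A_1\|\le\beta\min\{1,\ \rho+\delta,\ \rho/\kappa\}.$$

Take $A=A_1/\beta$ and $\zeta=z_u$ with $u$ uniform in $U$. Apply Lemma 4.7 to $\beta B$.

(b) Let $A_1$ be obtained by Lemma 2.4 from the rotation through $\pi/2$, with $M_0=9$. Put $A=A_1/126$, and let $\zeta=\pm(1,0)$ with equal probabilities. The operator $\tilde B=126B$ is $1/\tilde K$-co-coercive, where $\tilde K=126K$. Let $\eta$ be the sum of the errors $\|A_1\zeta-\tilde B\zeta\|$ at the two points. If $\eta\le1$, then

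$$1\le(2-\eta)^2\le\|\Delta\tilde B\|^2\le\tilde K\langle\Delta\tilde B,\Delta\zeta\rangle\le2\tilde K\eta.$$

So $\eta\ge1/(2\tilde K)$ in all cases. □

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold for every profile $\varepsilon$ and every $K>0$.*

*(i) If $R_\varepsilon(K)<\infty$, then each $A\in\mathcal M(\varepsilon)$ admits a $1/K$-co-coercive $B$ with*

$$\|A-B\|_\infty\le CR_\varepsilon(K).$$

*(ii) If $\dim H=\infty$, there is an $A\in\mathcal M(\varepsilon)$ with*

$$\|A-B\|_\infty\ge cR_\varepsilon(K)$$

*for every $1/K$-co-coercive $B$. When $R_\varepsilon(K)=\infty$, this $A$ is at infinite distance from every co-coercive operator.*

*(iii) If $\dim H=\infty$ and $\varepsilon$ is positive, there is an $A\in\mathcal M(\varepsilon)$ satisfying the same lower bound for every monotone $K$-Lipschitz $B$. When $R_\varepsilon(K)=\infty$, this $A$ is at infinite distance from every Lipschitz monotone operator.*

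*Proof.* (i) Put $\theta=K_0/K$. The operator $\theta A$ has the profile $\tilde\varepsilon(L)=\theta\varepsilon(L/\theta)$, and

$$R_{\tilde\varepsilon}(1)^2=\theta^4\int_0^{K/K_0}\varepsilon(L)^2L\,dL\le\theta^2K_0^2R_\varepsilon(K)^2.$$

Apply Lemma 4.3 to $\theta A$, and divide the approximant by $\theta$.

(iii) If $\varepsilon$ takes the value $\infty$, replace it by $\min\{\varepsilon(L),1/L\}$. This shrinks the class and leaves (1.3) infinite. So we may assume that $\varepsilon$ is finite. Put

$$L_j=2^{-j}K,\qquad\alpha_0=\varepsilon(L_0),\qquad\alpha_j=\big(\varepsilon(L_j)^2-\varepsilon(L_{j-1})^2\big)^{1/2}\quad(j\ge1).$$

Since $L_j^2=\frac34\sum_{i\ge j}L_i^2$ and $\varepsilon$ is nonincreasing,

$$\sum_{j\ge0}\alpha_j^2L_j^2=\frac34\sum_{i\ge0}\varepsilon(L_i)^2L_i^2\ge\frac12\int_0^K\varepsilon(L)^2L\,dL. \tag{4.7}$$

From now on we omit indices with $\alpha_j=0$. Put

$$M_j=2\cdot4^j,\qquad\Lambda_j=C_2M_jL_j,\qquad\delta_j=2^{-j-1}\varepsilon(\Lambda_j)/\alpha_j>0.$$

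Let $A^{(j)}$ and $\zeta_j$ be given by Lemma 4.8(a) for $M_j$ and $\delta_j$. Place them on mutually orthogonal subspaces of $H$, with orthogonal projections $\pi_j$. Define

$$A_jz=\frac{\alpha_j}2\Big(A^{(j)}(L_j\pi_jz/\alpha_j)-A^{(j)}(0)\Big),\qquad A=\sum_jA_j.$$

With $\rho_j=\|\pi_j(z-z')\|$, we have

$$2\|\Delta A_j\|\le\min\big\{\alpha_j,\ L_j\rho_j+2^{-j-1}\varepsilon(\Lambda_j),\ \Lambda_j\rho_j\big\}.$$

Fix $L>0$. Use the first bound if $L<L_j$, the second if $L_j\le L<\Lambda_j$, and the third otherwise. In every case,

$$2\|\Delta A_j\|\le L\rho_j+\alpha_j\mathbf 1_{\{L_j>L\}}+2^{-j-1}\varepsilon(L).$$

Since $\sum_{L_j>L}\alpha_j^2\le\varepsilon(L)^2$, Minkowski's inequality gives

$$\Big(\sum_j\|\Delta A_j\|^2\Big)^{1/2}\le\tfrac L2\|z-z'\|+\varepsilon(L).$$

Taking $z'=0$ shows that the orthogonal series defining $A$ converges. Each $A_j$ is monotone, so $A\in\mathcal M(\varepsilon)$.

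Let $B$ be monotone and $K'$-Lipschitz, with $K'\ge K$. Take any finite set $\mathcal J$ of indices satisfying $2^jK\ge K'$. Put $\zeta=\sum_{j\in\mathcal J}\alpha_j\zeta_j/L_j$, with the $\zeta_j$ independent.

Fix $j\in\mathcal J$, and condition on the sum $z'$ of the other summands. On the $j$th subspace, the map

$$w\mapsto\frac2{\alpha_j}\pi_jB\big(z'+\alpha_jw/L_j\big)+A^{(j)}(0)$$

is monotone and $2K'/L_j$-Lipschitz, and $1\le2K'/L_j\le M_j$. Lemma 4.8(a) therefore gives

$$\mathsf E\|\pi_j(A\zeta-B\zeta)\|\ge\frac{c_1\alpha_jL_j}{4K'}.$$

Square, apply Jensen's inequality, sum over $\mathcal J$, and let $\mathcal J$ increase. We obtain

$$\|A-B\|_\infty^2\ge\frac{c_1^2}{16K'^2}\sum_{2^jK\ge K'}\alpha_j^2L_j^2.$$

For $K'=K$, the claimed bound follows from (4.7). If $R_\varepsilon(K)=\infty$, every tail of the series diverges, so $\|A-B\|_\infty=\infty$ for every $K'$.

(ii) Repeat the proof of (iii) using copies of the operator in Lemma 4.8(b). Now $2\|\Delta A_j\|\le\min\{\alpha_j,L_j\rho_j\}$, so positivity of $\varepsilon$ is not needed. If $B$ is $1/K'$-co-coercive, the conditioned map is $L_j/(2K')$-co-coercive, and the same lower bound follows. □

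**Corollary 4.1.** *Let $\dim H=\infty$, and let $\varepsilon$ be a profile. Every operator in $\mathcal M(\varepsilon)$ is a uniform limit of co-coercive operators if and only if*

$$\int_0^1\varepsilon(L)^2L\,dL<\infty. \tag{4.8}$$

*Every operator in $\mathcal M(\varepsilon)$ is a uniform limit of Lipschitz monotone operators if and only if (4.8) holds or $\varepsilon$ vanishes somewhere.*

*Proof.* Under (4.8), $R_\varepsilon(K)\to0$ as $K\to\infty$, because $\varepsilon(L)\to0$. If (4.8) fails, then $R_\varepsilon\equiv\infty$. If $\varepsilon$ vanishes somewhere, every member of $\mathcal M(\varepsilon)$ is already Lipschitz. Now apply Theorem 4.1. □

## 5. Applications

### 5.1. Hölder continuous monotone operators

**Theorem 5.1.** *Let $\dim H=\infty$ and $0<\nu<1$. Consider the monotone operators satisfying $\|Ax-Ay\|\le\|x-y\|^\nu$ for all $x,y\in H$.*

*(a) If $\nu<1/2$, their worst-case distance to the $1/K$-co-coercive operators is, up to absolute constants,*

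$$(1-2\nu)^{-1/2}K^{-\nu/(1-\nu)}.$$

*The same holds for the distance to the monotone $K$-Lipschitz operators.*

*(b) If $\nu\ge1/2$, one of them is at infinite distance from every Lipschitz monotone operator.*

*Proof.* By Remark 2.1(3), the class is $\mathcal M(\varepsilon)$ with $\varepsilon(L)=(1-\nu)(\nu/L)^{\nu/(1-\nu)}$. Condition (4.8) holds exactly when $\nu<1/2$, and then

$$R_\varepsilon(K)=\varepsilon(K)\sqrt{\frac{1-\nu}{2(1-2\nu)}}.$$

Apply Theorem 4.1. □

### 5.2. Split monotone variational inclusion problem with multiple output sets

For $x$ with $T_ix\in\operatorname{dom}F_i$ for all $i$, define the residual of (1.1) by

$$\operatorname{res}_f(x)=\max_i\operatorname{dist}\big(0,f_i(T_ix)+F_i(T_ix)\big).$$

**Theorem 5.2.** *(a) Let $f_i\in\mathcal M(\varepsilon_i)$ on $H_i$, where each $\varepsilon_i$ satisfies (4.8). For every $K>0$, there are $1/K$-co-coercive $B_i$, independent of the $F_i$ and $T_i$, such that*

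$$|\operatorname{res}_f(x)-\operatorname{res}_B(x)|\le C\max_iR_{\varepsilon_i}(K)$$

*wherever the residuals are defined.*

*(b) Let $\dim H=\infty$, and let $\varepsilon$ be a positive profile violating (4.8). There is an $f\in\mathcal M(\varepsilon)$ with the following property. For every Lipschitz monotone $B$, the distance between the solutions of $f(x)+x=w$ and $By+y=w$ is unbounded as $w$ ranges over $H$.*

*Proof.* Part (a) follows from Theorem 4.1(i), since the distance to a set is $1$-Lipschitz.

For (b), take $f$ from Theorem 4.1(iii). Both equations are uniquely solvable by Minty's theorem [9]. Given $x$, put $w=x+f(x)$, and let $y$ solve the second equation. If $B$ is $K$-Lipschitz, then

$$\|f(x)-Bx\|=\|y-x+By-Bx\|\le(1+K)\|x-y\|.$$

The left side is unbounded in $x$. □

Part (b) concerns a single inclusion with $F(x)=x-w$. The failure therefore already occurs for strongly monotone problems.

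## 6. Illustrations

In both examples, $\dim H=\infty$ and the conclusions come from evaluating (1.3).

**Example 6.1.** Let $0<\nu<1$, and consider the monotone operators with $A0=0$ and

$$\|Ax-Ay\|\le\min\{1,\|x-y\|^\nu\}.$$

Their profile is comparable to $\min\{1,L^{-\nu/(1-\nu)}\}$. Table 1 gives the orders of the errors as $K\to\infty$, with constants depending on $\nu$. The last column applies both to $1/K$-co-coercive and to monotone $K$-Lipschitz approximants.

**Table 1.** Orders of the uniform error in Example 6.1

| Exponent | Kirszbraun bound (not monotone) | Yosida bound | Optimal worst-case error |
|---|---|---|---|
| $0<\nu<1/2$ | $K^{-\nu/(1-\nu)}$ | $K^{-\nu}$ | $K^{-\nu/(1-\nu)}$ |
| $\nu=1/2$ | $K^{-1}$ | $K^{-1/2}$ | $K^{-1}\sqrt{\log K}$ |
| $1/2<\nu<1$ | $K^{-\nu/(1-\nu)}$ | $K^{-\nu}$ | $K^{-1}$ |

**Example 6.2.** Let $\varepsilon(L)=e^{-L}/L$. Every member of $\mathcal M(\varepsilon)$ has modulus of continuity at most $2r\log(1/r)$ for $r\le1/e$, and at most $2\sqrt r$ for all $r$. Condition (4.8) fails, so one of these operators is at infinite distance from every Lipschitz monotone operator.

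**Remark 6.1.**

(1) In Table 1, the optimal rate improves on the Yosida bound for every $\nu$. For $\nu\ge1/2$, requiring monotonicity forces a slower rate than Kirszbraun's.

(2) Condition (4.8) involves only small $L$, that is, the growth of the operator over large distances. Example 6.2 shows that nearly Lipschitz behavior at small distances does not compensate for its failure.

## 7. Concluding Remark

For monotone operators on an infinite-dimensional Hilbert space, we determined up to absolute constants the worst-case error of co-coercive approximation for every almost Lipschitz profile. For positive profiles, Lipschitz monotone approximation has the same worst-case order. This yields the criterion (4.8) and the critical Hölder exponent $1/2$.

The criterion describes whole classes, and an individual operator may be easier to approximate. The approximants come from separation and compactness, so the proof gives no procedure for evaluating them. Finding an explicit optimal approximant, and determining how the error depends on a finite dimension, are left open.
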